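# Monotone and Conditional Quadratic Lower Bounds for CVaR Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker concerned with the worst outcomes of a stopping rule may maximize the Conditional Value at Risk (CVaR) of the reward. Jeong and Hong reduce this problem to risk-neutral stopping problems indexed by a threshold, with no state augmentation. On a finite-horizon chain with $m$ states and transitions, their reduction costs $O(m^2)$ operations, against $O(m)$ for the mean. We study how far this cost can be lowered.

We first consider monotone algorithms, which add and multiply nonnegative numbers and may branch freely. Backward induction is one example. At horizon nine, such algorithms need $\Omega(m^2)$ multiplications in the worst case to compute the exact optimal CVaR at up to $m$ tail levels. This bound is unconditional, and nine is the smallest horizon at which it holds. For horizons up to eight, we give a monotone algorithm with running time $\tilde O(m^{2-1/256})$.

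For one fixed rational tail level and unrestricted algorithms, we give reductions from 4-clique detection at horizon nine and from directed $k$-cycle detection at horizon $k+3$. Under the $k$-cycle hypothesis, no exponent below two is valid for all fixed horizons.

## 1 Introduction

**The cost of risk-sensitive stopping.** When a badly timed decision is expensive, a stopping rule can be judged by its average reward over a lower tail. Jeong and Hong [8] show that this objective retains much of the structure of the mean. Their envelope reduction replaces it by one risk-neutral problem for each threshold $\nu$, and an optimal rule depends only on the time and the current state.

On a chain with $m$ states and transitions, one risk-neutral problem takes $O(m)$ operations. There can be order $m$ candidate thresholds, so the reduction costs $O(m^2)$. This is also the cost of backward induction on the chain augmented by the threshold. We ask whether the extra factor can be removed along with the augmentation.

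**CVaR and dynamic programming.** The threshold comes from the variational formula of Rockafellar and Uryasev [16]. Bäuerle and Ott [5] apply it to Markov decision processes through an augmented state. Křetínský and Meggendorfer [12] obtain polynomial-time algorithms when the reward is paid on reaching a target.

Hau et al. [7] show that a recursion on the risk level can return suboptimal policies. Marthe et al. [14] characterize the continuous objectives that a distributional Bellman recursion can optimize, and CVaR is not among them. These results rule out particular recursions but do not bound running time. For entropic risk, Marthe et al. [13] save work by treating many risk parameters together. We know of no earlier superlinear lower bound for CVaR stopping with a single payment.

**Arithmetic and fine-grained complexity.** Our unconditional bound uses the monotone model and the parse-tree method of Jerrum and Snir [9]. It draws on the treewidth arguments of Komarath et al. [11] and the clique embeddings of Fan et al. [6].

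The nested loops in our clique network follow the reduction of Jin and Xu [10] for dynamic reachability. Testing one source at a time for a cycle is standard in dynamic graph lower bounds [4, 15]. Our algorithm uses degree splitting [3] and the dyadic decomposition of lifespans from dynamic query evaluation [1]. The new steps are the realization of dynamic networks inside one static stopping problem and the determination of the critical horizon.

**Three obstacles to a lower bound.**

- **(O1) No accumulated reward.** There are at most $m+1$ possible outcomes, so sums of rewards cannot encode a hard counting problem.
- **(O2) One switch per state.** As $\nu$ increases, each state changes from stopping to continuing at most once. All the inner problems together involve at most $m$ changes of decision.
- **(O3) One number as the answer.** At a fixed tail level, only the best threshold affects the optimal value.

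**Thresholds as time: addressing (O1)–(O3).** We treat $\nu$ as a clock, and a state that starts to continue as a vertex inserted into a network. Few decisions change, but each change affects many paths. Paired states carrying opposite perturbations simulate deletions. A background distribution then makes all integer thresholds in a range equally good, apart from a term that counts the active paths.

**Contributions.**

- At horizon nine, we prove a worst-case lower bound of $\Omega(mL)$ multiplications for monotone computation of the exact optimal CVaR at $L\le m$ tail levels (Theorem 3.1). No complexity hypothesis is used.
- At any fixed rational tail level, we reduce clique and cycle detection to CVaR stopping (Proposition 3.4 and Theorem 3.5). Under the $k$-cycle hypothesis, the exponent two cannot be improved uniformly over fixed horizons.
- For horizons up to eight, we give a subquadratic monotone algorithm (Theorem 4.2). In the monotone model with up to $m$ tail levels, the quadratic cost is therefore optimal exactly when the horizon is at least nine.

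## 2 Finite optimal stopping and CVaR

### 2.1 Finite optimal stopping

**Setup.** An instance of horizon $T$ has disjoint finite layers of states $\mathcal S_0,\dots,\mathcal S_T$, an initial law $\mu$ on $\mathcal S_0$, and rewards $g_s\ge0$. It lists transitions between consecutive layers, with probabilities $P(s,s')$ satisfying $\sum_{s'}P(s,s')\le1$. With the remaining probability the process is killed, and all later rewards are zero.

The *size* $m$ is the number of states plus the number of listed transitions. Stopping at time $\tau$ pays $R_\tau=g_{S_\tau}$. The notation $\tilde O$ hides powers of $\log m$.

**The capped problem.** For $\nu\ge0$, let $W(\nu):=\sup_\tau\mathbb E[\min\{R_\tau,\nu\}]$. Backward induction gives

$$
C_s(\nu)=\sum_{s'}P(s,s')\,w_{s'}(\nu),\qquad
w_s(\nu)=\max\{\min\{g_s,\nu\},\,C_s(\nu)\},\qquad
W(\nu)=\sum_s\mu(s)\,w_s(\nu). \tag{1}
$$

We call $w_s$ the *value* of $s$.

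**Lemma 2.1 (Single switch).** *The functions $C_s$ and $w_s$ are nondecreasing and 1-Lipschitz, and their values at $\nu$ lie in $[0,\nu]$. The rule that continues at $s$ exactly when $C_s(\nu)>g_s$ attains $W(\nu)$. Under this rule, each state changes its decision at most once as $\nu$ increases.*

### 2.2 CVaR optimal stopping

For $\beta\in(0,1)$, let $V^*_\beta:=\sup_\tau\mathrm{CVaR}_\beta(R_\tau)$, where $\mathrm{CVaR}_\beta$ averages the quantile function over $(0,\beta)$. In our notation, the envelope reduction [8, Proposition 3.1] states that

$$
\beta V^*_\beta=\max_{\nu\ge0}\{W(\nu)-(1-\beta)\nu\}. \tag{2}
$$

Some maximizer is a quantile of an optimal stopped reward, and hence lies in $\Gamma:=\{0\}\cup\{g_s\}$. At any maximizer, the rule of Lemma 2.1 is CVaR-optimal. Running (1) for every $\nu\in\Gamma$ therefore solves up to $m$ tail levels in $O(m^2)$ operations.

**Definition 2.2 (Monotone algorithm).** Fix the transition graph, the rewards, the initial law and the tail levels. The inputs are the probabilities of the listed transitions.

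A *monotone program* is a finite sequence of additions and multiplications of inputs, nonnegative real constants and earlier results. Each output is one of these results minus a constant.

A *monotone algorithm* is a countable family of programs such that, on every input, at least one program returns all the required values $V^*_\beta$ exactly. Its cost is the supremum of the numbers of operations in its programs.

Choosing the program is free, so the model allows maxima, sorting and arbitrary tests. It contains the algorithm given by (1) and (2). The killing probabilities, which (1) never reads, are not inputs.

## 3 Lower bounds within the stopping framework

Appendix A contains all proofs.

### 3.1 Monotone algorithms

**Theorem 3.1 (Unconditional lower bound).**

**(a)** *Let $1\le\ell\le n$ be integers, and fix any $L=\ell^2$ distinct tail levels. There is a transition graph of horizon nine and size $m\le20n^2$, with rewards and an initial law, on which every monotone algorithm has a program with at least*

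$$
Ln^2/3\ \ge\ mL/60
$$

*multiplications.*

**(b)** *For any $n$ distinct tail levels, the same holds at horizon three with size at most $8n^2$ and at least $n^3/3$ multiplications.*

**Remark 3.2.** Part (a) is tight up to a constant, since a program can run (1) once at each optimal threshold. The tail levels may be those of an annealing schedule, as in [8]. For exact monotone solvers, reusing work from earlier levels thus saves at most a constant factor in the worst case. Both bounds extend to longer horizons by adding empty layers.

### 3.2 Embedding a switched network

A monotone algorithm receives the optimal threshold for free, so that model cannot express the difficulty of a single tail level. For a single level we use reductions from the following problem.

**Definition 3.3 (Switched network).** A *switched network* of depth $h$ has layers of vertices $0,\dots,h$, nonnegatively weighted edges between consecutive layers, and times $1,\dots,L$. Each vertex is *active* on an interval of times. The size is the total number of vertices, edges and times.

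The weight of a path is the product of its edge weights. Let $N(j)$ be the total weight of the paths from layer $0$ to layer $h$ whose vertices are all active at time $j$.

**Proposition 3.4 (Embedding).** *Fix $h\ge1$ and a rational $\beta\in(0,1)$. Consider a switched network of depth $h$ with unit weights, modified so that a vertex $v$ of the last layer is active at time $j$ exactly when $\chi_v(j)=1$. Here each $\chi_v:\mathbb Z\to\{0,1\}$ has period $r$ and satisfies $\chi_v(0)=0$. Let $M$ be the size of the network plus $r$ times the number of vertices in the last layer.*

*In time $O(M)$ one can construct a stopping instance of horizon $h+2$ and size $O(M)$, and numbers $A$ and $\kappa\ge M^{-O(1)}$, such that*

$$
\beta V^*_\beta=A+\kappa\max_{1\le j\le L}N(j).
$$

*All numbers are rational and have $O(\log M)$ bits.*

### 3.3 A single tail level

Running times in Sections 3.2 and 3.3 refer to a word RAM with logarithmic word length.

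**Theorem 3.5 (Reductions from cliques and cycles).** *Fix a rational $\beta\in(0,1)$, a horizon $T$ and $\rho\ge1$. Suppose that $V^*_\beta$ can be computed in time $O(m^\rho)$ on instances of horizon $T$ with $O(\log m)$-bit rational data.*

**(a)** *If $T\ge9$, a 4-clique in an $n$-vertex graph can be detected in time $O(n^{2\rho})$.*

**(b)** *If $k\ge3$ and $T\ge k+3$, a $k$-cycle in a directed graph with $m$ edges can be detected in time $O(m^\rho\log m)$.*

The *$k$-cycle hypothesis* [4, 15] states that for every $\epsilon>0$ there is a $k$ for which directed $k$-cycles cannot be detected in time $O(m^{2-\epsilon})$. Under this hypothesis, part (b) shows that every $\rho<2$ fails at some fixed horizon.

By part (a), an exponent $\rho<2$ at horizon nine gives a polynomial improvement over exhaustive search for 4-cliques. The combinatorial clique hypothesis [10] asserts that no such improvement is possible without methods like fast matrix multiplication.

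**Remark 3.6.** The reductions need $V^*_\beta$ only to an inverse-polynomial additive error, because $N(j)$ is an integer. Up to a logarithmic factor, they also apply to finding an optimal deterministic Markov rule. The CVaR of such a rule is computed by one forward pass and a sort.

## 4 Subquadratic stopping at short horizons

### 4.1 Evaluating switched networks

Lemma 2.1 also gives a reduction in the opposite direction. Once the switching thresholds of later states are known, continuation values are path sums in switched networks.

In this section, arithmetic operations and comparisons have unit cost. All tests and bookkeeping are counted.

**Lemma 4.1 (Shallow networks).** *For a switched network of depth $h$ and size $m$, all values $N(j)$ can be obtained from the weights by additions and multiplications. The total time is $\tilde O(m)$ for $h\le2$, $\tilde O(m^{3/2})$ for $h=3$, and $\tilde O(m^{2-1/256})$ for $h\le8$.*

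### 4.2 The algorithm

**Algorithm 1 (Simultaneous switch search).**

1. Sort $\Gamma$.
2. For $t=T-1,\dots,0$, find for every $s\in\mathcal S_t$ the least $\nu\in\Gamma$ with $C_s(\nu)>g_s$, if there is one. Run the binary searches for all these states together, and evaluate each round by Lemma 4.1.
3. Evaluate $W$ on $\Gamma$ by Lemma 4.1.
4. Form the upper concave hull of the points $(\nu,W(\nu))$. For each tail level, maximize (2) by binary search on the hull.

### 4.3 Running time

**Theorem 4.2 (Horizons up to eight).** *Given at most $m$ tail levels, Algorithm 1 computes the exact optimal value at each level and a threshold specifying an optimal Markov rule. The algorithm is monotone. Its running time is $\tilde O(m)$ for $T\le2$, $\tilde O(m^{3/2})$ for $T=3$, and $\tilde O(m^{2-1/256})$ for $T\le8$.*

Table 1 combines Theorems 3.1 and 4.2 with the envelope reduction.

**Table 1.** Worst-case monotone cost of the exact optimal CVaR at up to $m$ tail levels.

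| Horizon | Lower bound | Upper bound |
|---|---|---|
| $1\le T\le2$ | $\Omega(m)$, to read the inputs | $\tilde O(m)$ |
| $T=3$ | $\Omega(m^{3/2})$ | $\tilde O(m^{3/2})$ |
| $4\le T\le8$ | $\Omega(m^{3/2})$ | $\tilde O(m^{2-1/256})$ |
| $T\ge9$ | $\Omega(m^2)$ | $O(m^2)$ |

## 5 Conclusion

An optimal CVaR stopping rule needs no augmented state, but solving the problem can cost as much as backward induction on the augmented chain. For exact monotone computation at up to $m$ tail levels, this happens precisely from horizon nine on. For one tail level and unrestricted algorithms, the exponent two is optimal over fixed horizons under the $k$-cycle hypothesis.

**Limitations and future work.** Theorem 3.1 concerns exact values, uses rewards as large as $4^L$, and does not cover programs that subtract or divide intermediate results. Theorem 3.5 uses short rational data and covers all algorithms, but gives a lower bound only under a complexity hypothesis.

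The horizon thresholds allow a random initial state, as in the setup of [8]. The exact monotone exponents for $4\le T\le8$ remain open, and we have not optimized the constant $1/256$. All results concern known finite chains. They do not bound the cost of sample-based training to a fixed accuracy.

## References

1. M. Abo Khamis, A. Kara, D. Olteanu and D. Suciu. Insert-only versus insert-delete in dynamic query evaluation. *Proc. ACM Manag. Data*, 2024.
2. N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
3. N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.
4. B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein. Algorithms and hardness for diameter in dynamic graphs. *ICALP*, 2019.
5. N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.
6. A. Z. Fan, P. Koutris and H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. *ICALP*, 2023.
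7. J. L. Hau, E. Delage, M. Ghavamzadeh and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477, 2023.
8. Y. Jeong and Y. Hong. CVaR deep optimal stopping. arXiv:2611.11332, 2026.
9. M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 1982.
10. C. Jin and Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. *STOC*, 2022.
11. B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.
12. J. Křetínský and T. Meggendorfer. Conditional value-at-risk for reachability and mean payoff in Markov decision processes. *LICS*, 2018.
13. A. Marthe, S. Bounan, A. Garivier and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.
14. A. Marthe, A. Garivier and C. Vernade. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.
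15. M. Probst Gutenberg, V. Vassilevska Williams and N. Wein. New algorithms and hardness for incremental single-source shortest paths in directed graphs. *STOC*, 2020.
16. R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking & Finance*, 2002.

## Appendix A. Proofs

Theorem 3.1 and Proposition 3.4 use only Lemma 2.1 and (2). Theorem 3.5 uses Proposition 3.4. Theorem 4.2 uses Lemmas 2.1 and 4.1.

A *sure state* $[x]$ has reward $x$ and no listed transition. Its value is $\min\{x,\nu\}$.

### Proof of Lemma 2.1

The first assertion follows from (1) by backward induction, since row sums are at most one. Because $C_s(\nu)\le\nu$, the inequality $C_s(\nu)>\min\{g_s,\nu\}$ is equivalent to $C_s(\nu)>g_s$. The stated rule therefore attains every maximum in (1). The last assertion holds because $C_s$ is nondecreasing. ∎

### Proof of Theorem 3.1

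We prove (a) in five steps and then indicate the changes for (b). Order the levels as $\beta_1<\dots<\beta_L$.

**Step 1: the instance.** Let $a,d$ range over $\{1,\dots,\ell\}$ and $b,c$ over $\{1,\dots,n\}$. Put $j(d,a):=(d-1)\ell+a$. The states carry the following labels.

| Layer | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| Label | $(d,a)$ | $a$ | $b$ | $(b,d)$ | $b$ | $c$ | $(c,d)$ | $c$ | $a$ | $(d,a)$ |

Join two states in consecutive layers when they agree on every letter that their labels share. Transitions from layer $i-1$ to layer $i$ have *position* $i$. Fix positive reference probabilities $P^0$ with row sums below one.

The state $(d,a)$ in layer 9 has reward $4^{j(d,a)}$. States in layers 1, 2, 4, 5, 7 and 8 have reward zero, so they satisfy $w_s=C_s$.

Call the states in layers 0, 3 and 6 *switches*. Set $e(s):=j(d,a)$ in layer 0 and $e(s):=j(d,1)$ in layers 3 and 6. Working backward at $P^0$, give each switch the reward

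$$
g_s:=C_s\big(4^{e(s)}/2\big).
$$

Choose $\alpha_j\in(\beta_j,\beta_{j+1})$ for $1\le j<L$, and let $\alpha_L=1$. Choose $\alpha_0>0$ smaller than $\beta_1$ and than every $\alpha_j-\beta_j$. The initial law spreads mass $\alpha_0$ uniformly over the switches in layer 0. It puts mass $\alpha_j-\alpha_{j-1}$ on an additional sure state $[4^j]$, for $1\le j\le L$. There are at most $11n^2$ states and $9n^2$ transitions.

**Step 2: the outputs are polynomials near $P^0$.** For any transition probabilities, Lemma 2.1 bounds the slope of $W$. To the left of $4^j$, the slope is at least $1-\alpha_{j-1}>1-\beta_j$. To the right, it is at most $1-\alpha_j+\alpha_0<1-\beta_j$. By (2),

$$
\beta_jV^*_{\beta_j}=W(4^j)-(1-\beta_j)4^j. \tag{3}
$$

At $P^0$, the function $C_s$ is strictly increasing on $[2,4^L]$ for every labelled state in layers $0,\dots,7$. By backward induction, each such state has a successor whose value is strictly increasing on that interval:

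- In layer 7, take the successor $a=\ell$, which leads to the reward $4^L$.
- In layers 5 and 2, take the switch with $d=1$. Its value equals its continuation value for $\nu\ge2$.
- In the other layers, take any successor, since it has reward zero.

A switch therefore satisfies $C_s(4^j)>g_s$ if $e(s)\le j$, and $C_s(4^j)<g_s$ otherwise. With the rewards fixed, these strict inequalities persist on an open neighborhood of $P^0$.

On this neighborhood, (1) and (3) express $V^*_{\beta_j}$ as a polynomial of degree nine in the inputs. Its top-degree part is

$$
f_j=\kappa_j\sum_\gamma\min\{4^j,g_{\gamma_9}\}\prod_{i=1}^9P(\gamma_{i-1},\gamma_i),\qquad \kappa_j:=\frac{\alpha_0}{L\beta_j}. \tag{4}
$$

The sum runs over paths $\gamma$ from layer 0 to layer 9 whose three switches satisfy $e(s)\le j$.

A monotone algorithm has countably many programs, so one of them is correct on a subset of the neighborhood with positive Lebesgue measure. Its outputs equal the polynomials above identically.

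We simplify this program, whose inputs, constants and results we call *gates*. Discard the final subtractions, and eliminate gates that compute zero. At every addition whose operands have different degrees, keep only the operand of higher degree. Finally, delete gates that feed no output. There is no cancellation, so the new program computes $f_1,\dots,f_L$ with no more multiplications than before.

**Step 3: every parse tree has a central multiplication.** A *parse tree* of an output is obtained by unfolding the program into a formula and keeping one operand of each addition and both operands of each multiplication. Its value is the product of its leaves. The output is the sum of the values of its parse trees.

For each gate $u$, some fixed monomial times any monomial of $u$ occurs in an output. Every monomial in (4) has exactly one variable at each position. Hence all monomials of $u$ use the same set of positions, denoted $\mathrm{pos}(u)\subseteq\{1,\dots,9\}$. For the same reason, a nonconstant gate occurs at most once in a parse tree.

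Define four subsets of $\{0,\dots,9\}$:

$$
Z_a=\{0,1,2,8,9\},\quad Z_b=\{2,3,4,5\},\quad Z_c=\{5,6,7,8\},\quad Z_d=\{0,3,4,6,7\}.
$$

Say that $u$ *splits* $Z$ if $Z$ has elements both inside and outside $\mathrm{pos}(u)$. Call a multiplication *central* if its operands are nonconstant and each of the four sets is split by at least one operand.

Take a parse tree, remove its constant factors, and suppress nodes with one child. Attach a new leaf $0$ to the root. The result is a tree with leaves $0,\dots,9$, whose internal nodes are multiplications of degree three in the tree.

The four sets intersect pairwise, and so do the subtrees that they span. By the Helly property of subtrees of a tree, these subtrees have a common node. No leaf belongs to all four sets, so this node is internal. Each set meets at least two of its three branches and is therefore split by an operand. Thus the node is central.

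**Step 4: a central multiplication serves few paths.** For $q=(a,b,c,d)$, let $\gamma(q)$ be the path that uses these four letters in every layer. Its coefficient in $f_j$, for $j=j(d,a)$, is $\kappa_j4^j$. Let $\pi(q,v)\in[0,1]$ be the fraction of this coefficient contributed by parse trees containing the gate $v$. Step 3 gives

$$
\sum_{v\text{ central}}\pi(q,v)\ge1. \tag{5}
$$

Fix a central $v$ and two tuples $q,q'$ with $\pi(q,v)>0$ and $\pi(q',v)>0$. Write $j=j(d,a)$ and $j'=j(d',a')$. We claim that

$$
(b,c,d)=(b',c',d')\qquad\text{and}\qquad \pi(q,v)\,\pi(q',v)\le4^{-|a-a'|}. \tag{6}
$$

Let $u$ be either operand of $v$. The parse trees of $f_j$ containing $v$ sum to $H_ju$, where $H_j$ has nonnegative coefficients and uses the positions outside $\mathrm{pos}(u)$. Moreover, $H_ju\le f_j$ coefficientwise.

Form the *hybrid* monomial that follows $\gamma(q')$ on $\mathrm{pos}(u)$ and $\gamma(q)$ elsewhere. It occurs in $H_ju$, so it is a path counted in $f_j$. The opposite hybrid is a path counted in $f_{j'}$. We apply this observation to an operand that splits each set.

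- Suppose $u$ splits $Z_b$. The hybrid changes from one path to the other at layer 2, 3 or 4. The two paths share their state there, so $b=b'$.
- Suppose $u$ splits $Z_c$. The same argument at layers 5, 6 and 7 gives $c=c'$.
- Suppose $u$ splits $Z_d$. Then $\mathrm{pos}(u)$ meets $\{3,4,6,7\}$, so the hybrid visits a switch with $e(s)=j(d',1)$. Thus $j(d',1)\le j(d,a)$, which gives $d'\le d$. By symmetry, $d=d'$.

Finally, let $u$ split $Z_a$, so that $\mathrm{pos}(u)$ meets $\{1,2,8,9\}$. If it contains 1, the switches in layer 0 give $j'\le j$ and $j\le j'$, so $a=a'$. If it contains 2 but not 1, or 8 but not 9, the paths share a state in layer 1 or 8. Again $a=a'$, and (6) holds in these cases.

In the remaining case, $9\in\mathrm{pos}(u)$, so the hybrids exchange terminal states. Each coefficient of $H_ju$ or $H_{j'}u$ is a coefficient of its first factor times a coefficient of $u$. The product of the two original coefficients therefore equals the product of the two hybrid coefficients. Bounding the latter by (4) yields

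$$
\pi(q,v)\,\kappa_j4^{j}\cdot\pi(q',v)\,\kappa_{j'}4^{j'}\le\kappa_j\kappa_{j'}\,4^{2\min\{j,j'\}}.
$$

Since $d=d'$, we have $|j-j'|=|a-a'|$. This proves (6).

**Step 5: counting.** Fix a central $v$, and let $q'$ maximize $\pi(\cdot,v)$. By (6), every $q$ with $\pi(q,v)>0$ differs from $q'$ only in its first letter and satisfies $\pi(q,v)\le2^{-|a-a'|}$. Hence

$$
\sum_q\pi(q,v)\le\sum_{z\in\mathbb Z}2^{-|z|}=3.
$$

Summing (5) over all $Ln^2$ tuples shows that there are at least $Ln^2/3$ central multiplications. This proves (a).

**Part (b).** Use four layers labelled $a,b,c,a$, with all letters in $\{1,\dots,n\}$, and join all pairs of states in consecutive layers. The switches form layer 0 and have $e(s)=a$. Layers 1 and 2 have reward zero, and the terminal rewards are $4^a$. Step 2 applies with $L=n$ and degree three.

In Step 3, use $Z_a=\{0,1,3\}$, $Z_b=\{1,2\}$ and $Z_c=\{2,3\}$. These sets intersect pairwise and have no common element. Splitting $Z_b$ and $Z_c$ forces $b=b'$ and $c=c'$. An operand that splits $Z_a$ contains position 1, which forces $a=a'$, or position 3, which gives the inequality in (6). Step 5 then yields $n^3/3$ multiplications. The size is $3n^2+5n\le8n^2$. ∎

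### Proof of Proposition 3.4

We may assume that the last layer and all activity intervals are nonempty. Define

$$
p:=\left\lceil\frac{100M^2}{\min\{\beta,1-\beta\}}\right\rceil^{-1},\qquad \eta:=4pM,\qquad \nu_j:=L+j,\qquad x_j:=\nu_j-\tfrac12 .
$$

Then $\eta L\le\min\{\beta,1-\beta\}/25$.

For $0\le x\le3L$, an *option state* $\langle x\rangle$ has reward $x/3$ and moves to $[3L]$ with probability $1/3$. Its value is $\max\{x,\nu\}/3$ for $L\le\nu\le3L$. We create sure and option states in whichever layers need them. The value of a measure on states is the corresponding weighted sum of state values.

Let $N_v(j)$ count the paths from $v$ to the last layer that are active at time $j$. Put $\kappa_t:=p^{h-t+2}/4$. For each vertex $v$ in layer $t$ and each $\sigma\in\{-1,1\}$, we construct a measure $B(v,\sigma)$ on $\mathcal S_t$ with at most four atoms and mass at most four. For $1\le j\le L$, its value at $\nu_j$ will be

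$$
\alpha_v+\theta_v\nu_j+\sigma\kappa_tN_v(j),\qquad\text{where }\alpha_v\ge0\text{ and }\kappa_tN_v(j)\le\theta_v/4. \tag{7}
$$

**Step 1: the last layer.** For each residue $a$ modulo $r$ and each $e\in\{-1,0,1\}$, create a state $(a,e)$ in layer $h+1$ with reward zero. It moves with probability $p$ to $[x_i+e/4]$ for every $i\in\{1,\dots,L\}$ congruent to $a$. Observe that

$$
\min\{x_i+e/4,\nu_j\}=\min\{x_i,\nu_j\}+\tfrac e4\,\mathbf 1\{i\le j\}.
$$

For $v$ in the last layer of the network, create a state $(v,\sigma)$ in layer $h$ with reward zero. For every residue $a$, it moves with probability $p$ to $\big(a,\sigma(\chi_v(a)-\chi_v(a-1))\big)$. The differences telescope, so its value at $\nu_j$ is

$$
p^2\sum_{i=1}^L\min\{x_i,\nu_j\}+\sigma\frac{p^2}{4}\chi_v(j).
$$

Create one more state $z$ in layer $h$ with reward zero. It moves with probability $3p^2$ to each of $\langle x_1\rangle,\dots,\langle x_L\rangle$, so its value is $p^2\sum_i\max\{x_i,\nu_j\}$.

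Let $B(v,\sigma)$ put unit mass on each of $(v,\sigma)$ and $z$. Since $\min\{x,\nu\}+\max\{x,\nu\}=x+\nu$, property (7) holds with $\alpha_v=p^2\sum_ix_i$ and $\theta_v=p^2L$. All row sums so far are below one.

**Step 2: earlier layers.** Let $v$ lie in layer $t<h$ and be active on $\{a,\dots,b\}$. With sums over the successors $v'$ of $v$, set

$$
\alpha:=p\sum_{v'}\alpha_{v'},\qquad \theta:=p\sum_{v'}\theta_{v'},\qquad E(j):=\kappa_t\sum_{v'}N_{v'}(j).
$$

By (7), $0\le E(j)\le\theta/4$.

For $x\in\{x_a,x_{b+1}\}$, create a state $(v,x,\sigma)$ with reward $\alpha+\theta x$ and transition measure $p\sum_{v'}B(v',\sigma)$. This measure has mass at most $\eta$, and its value at $\nu_j$ is $\alpha+\theta\nu_j+\sigma E(j)$.

Taking $\sigma=1$ and $j=L$ gives $\alpha+2L\theta\le2L\eta$. Hence $\theta\le\eta$, and the reward is at most $3L\eta<L$. In particular, no $\nu_j$ caps the reward.

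Because $|\nu_j-x|\ge1/2$ and $E(j)\le\theta/4$, it is optimal to continue if $\nu_j>x$ and to stop otherwise. The value of $(v,x,\sigma)$ at $\nu_j$ is therefore

$$
\alpha+\theta\max\{x,\nu_j\}+\sigma E(j)\,\mathbf 1\{\nu_j>x\}.
$$

Let $B(v,\sigma)$ put unit mass on each of $(v,x_a,\sigma)$ and $(v,x_{b+1},-\sigma)$, and mass $\theta$ on each of $[x_a]$ and $[x_{b+1}]$. Its value at $\nu_j$ is

$$
2\alpha+\theta(x_a+x_{b+1})+2\theta\nu_j+\sigma E(j)\,\mathbf 1\{a\le j\le b\}.
$$

This has the form (7), with $\theta_v=2\theta$.

**Step 3: the initial law.** Let $\mu_1:=p\sum_vB(v,1)$, with the sum over layer 0, and let $U_1(\nu)$ be its value. The mass of $\mu_1$ is at most $\eta$. By (7),

$$
U_1(\nu_j)=\bar\alpha+\bar\theta\nu_j+\kappa N(j),\qquad \kappa:=p^{h+3}/4,
$$

where $\bar\alpha=p\sum_v\alpha_v$ and $\bar\theta=p\sum_v\theta_v$. As in Step 2, $0\le\bar\theta\le\eta$. By Lemma 2.1, the slope of $U_1$ also lies in $[0,\eta]$. Thus $U_1(\nu)-\bar\theta\nu$ is $\eta$-Lipschitz.

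Let $\mu_2$ put mass $2\eta$ on $[\nu_j]$ for $1\le j\le L$, mass $6\eta$ on $\langle x_j\rangle$ for $2\le j\le L$, and mass

$$
1-\beta-\bar\theta-\eta(2L-1)>0
$$

on $[3L]$. The total mass of $\mu_1+\mu_2$ is at most $1-\beta+9\eta L<1$. Complete the initial law with mass on $[0]$.

Let $U_2$ be the value of $\mu_2$, and set $G(\nu):=U_2(\nu)-(1-\beta-\bar\theta)\nu$. Counting the sure and option states whose values increase shows that $G$ has:

- slope $\eta$ on each $(\nu_j-\frac12,\nu_j)$ and slope $-\eta$ on each $(\nu_j,\nu_j+\frac12)$;
- slope at least $\eta$ on $(0,\nu_1)$ and at most $-\eta$ on $(\nu_L,\infty)$.

Consequently,

$$
G(\nu)\le G(\nu_1)-\eta\min_{1\le j\le L}|\nu-\nu_j|,
$$

with equality at every $\nu_j$.

The objective in (2) is $G(\nu)+U_1(\nu)-\bar\theta\nu$. Moving $\nu$ to the nearest $\nu_j$ cannot decrease it. Therefore

$$
\beta V^*_\beta=G(\nu_1)+\bar\alpha+\kappa\max_jN(j).
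$$

Step 2 creates a bounded number of states and transitions for each network vertex and edge. Steps 1 and 3 create $O(M)$ in total. All coefficients are computed in one backward sweep. For fixed $h$ and $\beta$, they are polynomially bounded and have a common denominator of size $M^{O(1)}$. ∎

### Proof of Theorem 3.5

Since $N(j)$ is an integer, Proposition 3.4 lets us decide from $V^*_\beta$ whether some $N(j)$ is positive.

**(a)** Let $H$ be a simple graph on $\{1,\dots,n\}$. Take $r=n+1$ and $L=nr$. Write each time as $j=(d-1)r+a$, with $1\le d\le n$ and $1\le a\le r$.

Use layers $0,\dots,7$ of the graph in the proof of Theorem 3.1, with $\ell=n$, and modify them as follows.

- Keep a vertex labelled by a pair only if that pair is an edge of $H$.
- Keep an edge from $a$ to $b$, or from $b$ to $c$, only if it is an edge of $H$.
- The vertex $(d,a)$ is active only at time $(d-1)r+a$.
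- The vertices $(b,d)$ and $(c,d)$ are active on $\{(d-1)r+1,\dots,dr\}$.
- In the last layer, $\chi_c(0)=0$, and $\chi_c(a)=1$ for $1\le a\le n$ exactly when $ca$ is an edge of $H$.
- All other vertices are always active.

An active path at time $(d-1)r+a$ is a pair $(b,c)$ such that $da$, $ab$, $bd$, $bc$, $cd$ and $ca$ are all edges. Thus some $N(j)$ is positive exactly when $H$ has a 4-clique. Here $h=7$ and $M=O(n^2)$, so the stopping instance has horizon nine and size $O(n^2)$.

**(b)** Remove isolated vertices and number the others $1,\dots,n$, so that $n\le2m$. For fixed $k$, color-coding [2] constructs in time $O(n\log n)$ a family of $O(\log n)$ colorings with $k$ colors such that every $k$-set is colored injectively by one of them. We compose these colorings with all permutations of the colors. Every directed $k$-cycle then receives the colors $0,\dots,k-1$ in order under some coloring.

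For each coloring, let layer $t<k$ contain the vertices of color $t$, and let layer $k$ be a copy of layer 0. Join consecutive layers by the edges of the graph. The copies of vertex $j$ in layers 0 and $k$ are active only at time $j$. Intermediate vertices are always active.

Join layer $k$ to a single vertex in layer $k+1$. Take $r=L=n+1$, and make this vertex active at times $1,\dots,n$.

Then $N(j)$ counts the correctly colored $k$-cycles whose vertex of color 0 is $j$. Here $h=k+1$ and $M=O(m)$. We solve $O(\log m)$ instances of horizon $k+3$ and size $O(m)$. ∎

### Proof of Lemma 4.1

By appending always-active paths of unit weight, we may assume $h\in\{2,3,8\}$. Enlarge $m$ by a constant factor so that it is a power of two and the times are $1,\dots,m$. Sparse vectors and matrices are stored in search trees, and we omit the logarithmic cost of access.

For a power of two $\lambda\le m$, a *block of length $\lambda$* is a set of times $\{(i-1)\lambda+1,\dots,i\lambda\}$.

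**Step 1: one block length per layer.** Every interval is a disjoint union of blocks, with at most two of each length. Expanding the activity indicators writes $N$ as a sum over $O(\log^{h+1}m)$ networks. In each network, every retained vertex in layer $i$ is active on one block of a common length $\ell_i$. It suffices to treat one such network.

An edge between layers $i-1$ and $i$ has both endpoints active either never or on one block of length $\lambda_i:=\min\{\ell_{i-1},\ell_i\}$. Summing over the first and last layers gives

$$
N(j)=A_1(j)A_2(j)\cdots A_h(j),
$$

where $A_1$ is a row vector and $A_h$ is a column vector. These factors have two properties.

**(i)** The factor $A_i$ is constant on blocks of length $\lambda_i$. Its number of stored entries, summed over these blocks, is at most $m$. Summed over all times, it is at most $m\lambda_i$.

**(ii)** No $\lambda_i$ with $1<i<h$ is strictly smaller than both of its neighbors. Indeed, $\lambda_i$ equals $\ell_{i-1}\ge\lambda_{i-1}$ or $\ell_i\ge\lambda_{i+1}$.

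A *pass* multiplies one vector through consecutive factors at one time. It costs $O(m)$.

**Step 2: depths two and three.** To multiply two vectors, take each stored entry of the factor with shorter blocks and look up its partner in the other factor. The total cost is $O(m)$.

For three factors, assume $\lambda_1\le\lambda_3$ by symmetry. If $\lambda_2\le\lambda_3$, the same method computes $A_2A_3$ on all blocks of length $\lambda_2$ at cost $O(m)$. Two factors satisfying (i) remain.

Otherwise, $A_2$ and $A_3$ are constant on blocks of length $\lambda_3$. On at most $\sqrt m$ of these blocks, $A_3$ has more than $\sqrt m$ entries. There we compute $A_2A_3$ by a pass and then multiply by $A_1$. On the other blocks, we pair each stored entry of $A_1$ with each entry of $A_3$ and look up the corresponding entry of $A_2$. The total cost is $O(m^{3/2})$.

**Step 3: sparse ends at depth eight.** Let $D$ be the largest power of two with $D^{256}\le m$. We show that the cost is $O(m^2/D)$.

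If every $\lambda_i\ge D$, one pass per block of length $D$ suffices. Otherwise, locate the first and last factors with $\lambda_i<D$. On each block of length $D$, use passes to compute the product of the factors before the first and the product of the factors after the last. Absorb these vectors into the adjacent factors. This preserves (i) and (ii).

If one factor remains, we are done. Otherwise, renumber the factors as $A_1,\dots,A_h$, where $2\le h\le8$ and $\lambda_1,\lambda_h<D$.

By (i), there are at most $2m/D$ times at which $A_1$ or $A_h$ has more than $D^2$ entries. Treat each of them by a pass. From now on we evaluate $N$ only at the other times.

**Step 4: heavy rows and columns.** Put $\Delta_i:=D^{2^i}$ and $K_i:=D^{2^{i+1}-2}$. Then

$$
K_1=D^2,\qquad \Delta_i=D^2K_{i-1},\qquad K_i=K_{i-1}\Delta_i .
$$

For $1<i<h$, let $A_i^{\rm row}$ retain the rows of $A_i$ with more than $\Delta_i$ entries. Let $A_i^{\rm col}$ retain its columns with more than $\Delta_{h+1-i}$ entries. Define

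$$
x_1=A_1,\quad x_i=x_{i-1}(A_i-A_i^{\rm row}),\qquad y_h=A_h,\quad y_i=(A_i-A_i^{\rm col})\,y_{i+1}.
$$

The differences only discard entries, so no subtraction is performed. At each time, $x_i$ has at most $K_i$ entries and costs $O(K_i)$ to compute. The same holds for $y_i$ with $K_{h+1-i}$ in place of $K_i$.

Expanding at the first heavy row, and then at the last heavy column after it, gives

$$
N=x_{h-1}A_h+\sum_{1<i<h}x_{i-1}A_i^{\rm row}y_{i+1}+\sum_{1<i<k<h}x_{i-1}A_i^{\rm row}A_{i+1}\cdots A_{k-1}A_k^{\rm col}y_{k+1}. \tag{8}
$$

The vectors and the first two groups of terms cost $O(K_7+K_6^2)=O(D^{254})=O(m/D)$ at each time.

**Step 5: the remaining terms.** Fix $1<i<k<h$. Write the corresponding term of (8) as $x_{i-1}B_i\cdots B_ky_{k+1}$. Each $B_l$ satisfies (i) with block length $\lambda_l$.

Let $\Lambda:=\min\{\lambda_i,mD/\Delta_i\}$, which is a power of two. Consider pairs consisting of a block of length $\Lambda$ and a row retained by $B_i$ on that block. Their number is at most

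$$
\frac m{\Delta_i}\cdot\frac{\lambda_i}{\Lambda}\le\frac m{\Delta_i}\cdot\frac{\Delta_i}D=\frac mD .
$$

Let $a$ be the least index in $\{i+1,\dots,k\}$ with $\lambda_a<\Lambda$, and put $a=k+1$ if there is none. The product $B_i\cdots B_{a-1}$ is constant on blocks of length $\Lambda$. We tabulate its rows by one pass per pair, at total cost $O(m^2/D)$. Any single entry of $x_{i-1}B_i\cdots B_{a-1}$ then costs $O(K_{i-1})$.

If $a=k+1$, the whole term costs $O(K_6^2)$ at each time, and we are done. Otherwise, we evaluate the entries indexed by the nonempty rows of $B_a$. By (i), the cost over all times is of order at most

$$
K_{i-1}\,m\lambda_a\le K_{i-1}\,\frac{m^2D}{\Delta_i}=\frac{m^2}D .
$$

Apply the same procedure from the right, with $\Lambda':=\min\{\lambda_k,mD/\Delta_{h+1-k}\}$. Either it evaluates the whole term, or there is a greatest index $b\in\{i,\dots,k-1\}$ with $\lambda_b<\Lambda'$. In the latter case it gives the entries of $B_{b+1}\cdots B_ky_{k+1}$ indexed by the nonempty columns of $B_b$, at total cost $O(m^2/D)$.

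We must have $a\le b$. If $b<a$, the definitions would give the contradiction

$$
\lambda_b\ge\Lambda>\lambda_a\ge\Lambda'>\lambda_b .
$$

It remains to multiply through $B_a,\dots,B_b$. Since $h\le8$, we have $3\le a\le b\le6$. Every index from $a$ to $b$ is therefore one of $a$, $a+1$, $b-1$ and $b$.

The inequalities $\lambda_a<\Lambda\le\lambda_{a-1}$ and property (ii) give $\lambda_{a+1}\le\lambda_a$. Likewise, $\lambda_{b-1}\le\lambda_b$. Both $\Lambda$ and $\Lambda'$ are at most $m/D$, so all these block lengths are below $m/D$. By (i), scanning the entries of $B_a,\dots,B_b$ at every time costs $O(m^2/D)$.

There are boundedly many terms in (8). Every operation on the weights is an addition or a multiplication. ∎

### Proof of Theorem 4.2

Use the decisions of Lemma 2.1. All states in layer $T$ stop. Suppose that the decisions at every $\nu\in\Gamma$ are known for the layers after $t$, with one switching threshold stored per state.

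For $s\in\mathcal S_t$, decomposing by the stopping layer gives

$$
C_s(\nu)=\sum_{u=t+1}^T\ \sum_{s=s_t,\dots,s_u}\ \Big(\prod_{i=t+1}^{u}P(s_{i-1},s_i)\Big)\Big(\nu\,\mathbf 1\{\nu\le g_{s_u}\}+g_{s_u}\mathbf 1\{\nu>g_{s_u}\}\Big). \tag{9}
$$

The inner sum is over paths on which $s_{t+1},\dots,s_{u-1}$ continue at $\nu$ and $s_u$ stops at $\nu$.

A round of binary search asks for one value $C_s(\nu_s)$ for each $s\in\mathcal S_t$. Sort these states by $\nu_s$, and give each its own time in that order. Make $s$ active only at its own time.

By Lemma 2.1, each condition in (9) on a later state holds on an interval of times. For each $u$, the two summands in (9) therefore come from two switched networks of depth at most $T$ and size $O(m)$. We multiply the output of the first by $\nu_s$. In the second, we absorb $g_{s_u}$ into the last edge weight. Thus each round needs at most $2T$ applications of Lemma 4.1, and $O(\log m)$ rounds determine the switching thresholds of layer $t$.

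To evaluate $W$, take the elements of $\Gamma$ as the times. Use the same decomposition with $0\le u\le T$, now including the decision at layer 0 and the factor $\mu(s_0)$. This factor is absorbed into the first edge, with a dummy edge when $u=0$. A bounded number of further applications of Lemma 4.1 suffices.

The hull and the searches for all tail levels cost $O(m\log m)$. Equation (2) gives the optimal values, and the stored switching thresholds specify the optimal rules. The running times now follow from Lemma 4.1.

Once the outcomes of all comparisons are fixed, each output is $W(\nu)/\beta$ minus a constant, and $W(\nu)$ has been computed by additions and multiplications alone. There are finitely many possible sequences of outcomes. The algorithm is therefore monotone in the sense of Definition 2.2. ∎
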